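\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{hyperref}
\renewcommand\a{\bm{a}}
\newcommand\bmu{\bm{\mu}}
\newcommand\bxi{\bm{\xi}}
\newcommand\bc{\bm{c}}
\newcommand\be{\bm{e}}
\newcommand\bv{\bm{v}}
\newcommand\x{\bm{x}}
\newcommand\y{\bm{y}}
\newcommand\z{\bm{z}}
\newcommand\bz{\bm{0}}
\newcommand\R{\mathbf{R}}
\newcommand\E{\mathbf{E}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The sharp threshold for recovery of a mixture of Gaussians by weighted sum-of-norms clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sum-of-norms clustering is usually run with weights that decay with distance. Jiang, Vavasis and Zhai proved that the unweighted method recovers a mixture of Gaussians in $\R^d$ as the number of samples tends to infinity, and they left the weighted case open. We settle that case for weights that are a function of distance. For a fixed number of components with covariance $\sigma^2I$, Gaussian weights place all but a fraction $\epsilon$ of each component in a cluster of its own once the squared distance between the means reaches
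\[
\sigma^2\Big(\sqrt{d\log d}+2\sqrt{d\log(1/\epsilon)}+O(\sqrt d)\Big).
\]
Both leading terms are sharp: no nonincreasing weight function does better, even one that is chosen from the data or that localizes at any scale above the connectivity radius. Gaussian weights also remove the linear dependence of the unweighted guarantee on the number of components. In fixed dimension and with comparable component sizes, they remove this dependence altogether.
\end{abstract}

\section{Introduction}

A clustering method divides points $\a_1,\ldots,\a_n\in\R^d$ into groups of nearby points. Sum-of-norms clustering, due to Pelckmans et al.\ \cite{pelckmans}, Hocking et al.\ \cite{hocking} and Lindsten et al.\ \cite{lindsten}, does so by solving
\begin{equation}
\min_{\x_1,\ldots,\x_n\in\R^d}\ \frac12\sum_{i=1}^n\norm{\x_i-\a_i}^2+\frac{\lambda}{n}\sum_{i<j}\phi_{ij}\norm{\x_i-\x_j}.
\label{eq:son}
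\end{equation}
Norms are Euclidean and the weights $\phi_{ij}=\phi_{ji}$ are nonnegative. From now on $\x_1,\ldots,\x_n$ denotes the unique optimizer. The \emph{clusters} are the maximal sets of indices on which $\x_i$ is constant. We consider weights $\phi_{ij}=\phi(\norm{\a_i-\a_j})$ with $\phi$ nonincreasing. The standard example is the Gaussian weight $\phi(u)=e^{-\gamma u^2}$ \cite{hocking,chilange}.

Our data are an i.i.d.\ sequence from a mixture of $K\ge2$ Gaussians. Component $m$ has probability $w_m$ and law $N(\bmu_m,\sigma_m^2I)$, and $G_m\subseteq\{1,\ldots,n\}$ indexes the samples drawn from it. Write $\Delta_{mk}=\norm{\bmu_m-\bmu_k}$ and $\Delta=\min_{m\ne k}\Delta_{mk}$. The components overlap, so some labels must be wrong when $n$ is large. We say that \eqref{eq:son} \emph{$\epsilon$-recovers} the mixture if it has $K$ distinct clusters, the $m$th of which contains at least $(1-\epsilon)|G_m|$ elements of $G_m$.

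For unit weights, Panahi et al.\ \cite{panahi} proved recovery under a separation that grows with $n$. Jiang, Vavasis and Zhai \cite{jvz} removed the dependence on $n$ by asking only that the samples within $\theta\sigma_m$ of $\bmu_m$ be clustered together. With $\theta$ large enough to capture most samples, their theorem requires $\Delta$ of order $\sigma_{\max}\sqrt d/w_{\min}$. The factor $\sqrt d$ cannot be avoided with unit weights, because the clusters then lie in disjoint balls about their centroids \cite{nguyen,dmballs}. The proof in \cite{jvz} rests on a characterization by Chiquet et al.\ \cite{chiquet} that lets each cluster be studied without reference to the other points. The characterization is not available for distance-dependent weights, and \cite{jvz} closes by pointing out this obstacle.

The published theory of weighted formulations does not fill the gap. Sun et al.\ \cite{sun} and Chi and Steinerberger \cite{chistein} give conditions for recovering a partition or a tree with no errors at all. Dunlap and Mourrat \cite{dmlocal} analyze weights that localize as $n\to\infty$ and obtain mean-square convergence for clusters with disjoint supports. Rosen and Xu \cite{rosen} relate the estimation error to the connectivity of the weight graph. Jiang, Tan and Vavasis \cite{jtv} strengthen the guarantee for Gaussian mixtures on the line by first re-embedding the data.

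The purpose of this paper is to determine how much distance-dependent weights can gain. For a common variance $\sigma^2$ and fixed $w_1,\ldots,w_K$, the threshold for $\epsilon$-recovery as $n\to\infty$ is
\begin{equation}
\Delta^2/\sigma^2=\sqrt{d\log d}+2\sqrt{d\log(1/\epsilon)}+O(\sqrt d).
\label{eq:threshold}
\end{equation}
Theorem~\ref{thm:upper} shows that Gaussian weights succeed above this threshold. Its constants are explicit and it involves $w_{\min}$ only through a logarithm. Theorem~\ref{thm:lower} shows that below the threshold every nonincreasing $\phi$ fails for every $\lambda$, already for two components. For small fixed $\epsilon$, the critical separation is therefore $(1+o(1))\,\sigma(d\log d)^{1/4}$. Theorem~\ref{thm:noK} returns to the setting of \cite{jvz}, with unequal variances, and gives a bound in which $K$ does not appear. The scale $d^{1/4}$ is familiar from the algorithms of Dasgupta and Schulman \cite{dasgupta} and Arora and Kannan \cite{arora}. Note that the logarithm in \eqref{eq:threshold} persists when a constant fraction of errors is allowed.

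Here is a heuristic for the first term, with $\sigma=1$. A typical sample is at distance $\sqrt d$ from its mean. To hold it in a cluster, $\lambda$ times its average weight must be about $\sqrt d$. Two clusters merge when $\lambda$ times the average weight between them is about $\Delta$. The ratio of the second average to the first must thus be below $\Delta/\sqrt d\approx d^{-1/4}$. For Gaussian weights this ratio is roughly $\exp(\gamma^2d-\gamma\Delta^2)$. The term $\gamma^2d$ arises because the weight between clusters is carried by rare samples that lie unusually close to the means. The best $\gamma$ gives $\exp(-\Delta^4/(4d))$, whence $\Delta^4\approx d\log d$.

Section~\ref{sec:conditions} gives the deterministic conditions that we use in place of the characterization of Chiquet et al. Section~\ref{sec:upper} proves recovery and Section~\ref{sec:lower} proves the converse.

\section{Cluster conditions for arbitrary weights}
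\label{sec:conditions}

In this section the data and weights are arbitrary. Set $\phi_{ii}=0$ and $\phi(S,S')=\sum_{i\in S,j\in S'}\phi_{ij}$. The optimality conditions of \eqref{eq:son} provide vectors $\z_{ij}=-\z_{ji}$ of norm at most 1, equal to $(\x_i-\x_j)/\norm{\x_i-\x_j}$ when $\x_i\ne\x_j$, such that $\a_i-\x_i=\frac\lambda n\sum_j\phi_{ij}\z_{ij}$. Hence for all $\bv_1,\ldots,\bv_n\in\R^d$,
\begin{equation}
\sum_i(\a_i-\x_i)^T\bv_i=\frac\lambda n\sum_{i<j}\phi_{ij}\,\z_{ij}^T(\bv_i-\bv_j).
\label{eq:test}
\end{equation}
A map $\bv:\R^d\to\R^d$ is \emph{monotone} if $(\x-\y)^T(\bv(\x)-\bv(\y))\ge0$ for all $\x,\y$. If $\bv_i=\bv(\x_i)$ for such a map, then every term on the right of \eqref{eq:test} is nonnegative.

\begin{lemma}
\label{lem:location}
If $\Psi:\R^d\to\R$ is convex and $1$-Lipschitz, then for every index set $S$,
\[
\sum_{i\in S}\Psi(\x_i)\le\sum_{i\in S}\Psi(\a_i)+\frac\lambda n\phi(S,S^c).
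\]
\end{lemma}

\begin{proof}
Select a subgradient $\bv(\x)$ of $\Psi$ at each point. This is a monotone map of norm at most 1. In \eqref{eq:test} take $\bv_i=\bv(\x_i)$ on $S$ and $\bv_i=\bz$ elsewhere. The left side is at most $\sum_{i\in S}(\Psi(\a_i)-\Psi(\x_i))$, and the right side is at least $-\frac\lambda n\phi(S,S^c)$.
\end{proof}

\begin{theorem}
\label{thm:conditions}
(a) Sufficient condition. Let $\lambda>0$, let $J$ be a nonempty index set, and let $\bar\x$ be the average of the $\x_i$, $i\in J$. Let $h_i>0$ for $i\in J$ and write $h(S)=\sum_{i\in S}h_i$. Suppose that
\begin{align}
\phi(S,J\setminus S)/n&\ge h(S)/4&&\text{for all $S\subseteq J$ with $h(S)\le h(J)/2$,}\label{eq:expand}\\
\phi(\{i\},J^c)/n+\norm{\a_i-\bar\x}/\lambda&<h_i/8&&\text{for all $i\in J$.}\label{eq:outside}
\end{align}
Then $\x_i=\bar\x$ for all $i\in J$. Moreover, $\x_j=\bar\x$ for every $j$ with
\begin{equation}
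\phi(\{j\},J)/n-\phi(\{j\},J^c)/n>\norm{\a_j-\bar\x}/\lambda.
\label{eq:absorb}
\end{equation}

(b) Necessary condition. Let $U_0,U_1,\ldots,U_K$ partition the indices. Suppose that $\x_i=\bc_m$ for $i\in U_m$, $1\le m\le K$, and that $\bc_1\ne\bc_2$. Put $\beta=\max_{\norm{\be}=1}\sum_i|\be^T\a_i|$. Then there are disjoint sets $S_1\supseteq U_1$ and $S_2\supseteq U_2$ such that
\[
\frac\lambda n\phi(S_m,S_m^c)\le2K\beta+2\sum_{i\in U_0}\norm{\a_i}\quad(m=1,2),
\qquad
\frac\lambda n\phi(S_1,S_2)\le3\beta.
\]
\end{theorem}

\noindent{\bf Note}: The last bound involves only one-dimensional projections of the data. In high dimension it is far stronger than the bound before it, and this difference is the source of the logarithm in \eqref{eq:threshold}.

\begin{proof}
\underline{Proof of (a)}\\
Let $f:J\to\R$ have $h$-weighted median $f_0$ and $h$-weighted mean $f_1$. Integrating \eqref{eq:expand} over the level sets of $f$ on each side of $f_0$ gives
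\[
\frac1n\sum_{i<j\in J}\phi_{ij}|f(i)-f(j)|\ge\frac14\sum_{i\in J}h_i|f(i)-f_0|\ge\frac18\sum_{i\in J}h_i|f(i)-f_1|.
\]
Put $\bv_i=\x_i-\sum_{j\in J}h_j\x_j/h(J)$ for $i\in J$ and $\bv_i=\bz$ otherwise. Apply the last inequality to $f(i)=\be^T\x_i$ and average over unit vectors $\be$ to obtain
\[
\frac1n\sum_{i<j\in J}\phi_{ij}\norm{\x_i-\x_j}\ge\frac18\sum_{i\in J}h_i\norm{\bv_i}.
\]
The right side of \eqref{eq:test} is therefore at least $\lambda\sum_{i\in J}(h_i/8-\phi(\{i\},J^c)/n)\norm{\bv_i}$. The left side equals
\[
\sum_{i\in J}(\a_i-\bar\x)^T\bv_i-\sum_{i\in J}\norm{\x_i-\bar\x}^2\le\sum_{i\in J}\norm{\a_i-\bar\x}\norm{\bv_i}.
\]
By \eqref{eq:outside}, all $\bv_i$ vanish. If $\x_j\ne\bar\x$, use \eqref{eq:test} with the single nonzero vector $\bv_j=(\x_j-\bar\x)/\norm{\x_j-\bar\x}$. This yields the negation of \eqref{eq:absorb}.

\underline{Proof of (b)}\\
For a monotone map $\bv$ take $\bv_i=\bv(\x_i)-\bv(\bz)$. Then $\x_i^T\bv_i\ge0$, so the left side of \eqref{eq:test} is at most $\sum_i\a_i^T\bv_i$. Let $T=\norm{\bc_1-\bc_2}/4$.

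First let $\bv$ be the projection onto the closed ball $B(\bc_m,T)$. The $\bv_i$ have norm at most $2T$ and are constant on each of $U_1,\ldots,U_K$, so
\[
\sum_i\a_i^T\bv_i\le2T\Big(K\beta+\sum_{i\in U_0}\norm{\a_i}\Big).
\]
Along the segment from $\x_j$ to $\x_i$, the function $\z_{ij}^T\bv(\cdot)$ is nondecreasing, and it has slope 1 inside the ball. Thus $\z_{ij}^T(\bv_i-\bv_j)$ is at least the length of the part of the segment inside the ball. That length is at least the measure of the set of $s\in(0,T)$ for which $S(s)=\{l:\norm{\x_l-\bc_m}\le s\}$ contains exactly one of $i,j$. So the right side of \eqref{eq:test} is at least $\frac\lambda n\int_0^T\phi(S(s),S(s)^c)\,ds$, and some $S_m=S(s)$ satisfies the first bound.

Next let $\be=(\bc_1-\bc_2)/(4T)$. Let $\bv(\x)=\be$ if $\x$ is closer to $\bc_1$ than to $\bc_2$, and $\bv(\x)=\bz$ otherwise. This map is monotone and $\sum_i\a_i^T\bv_i\le\beta$. For $i\in S_1$ and $j\in S_2$ we have $\z_{ij}^T(\bv_i-\bv_j)=\z_{ij}^T\be\ge2T/(6T)$. This gives the second bound.
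\end{proof}

\section{Recovery with Gaussian weights}
\label{sec:upper}

In this section $\phi(u)=e^{-\gamma u^2}$. Here and later, $\bxi$ and $\bxi'$ are independent standard Gaussian vectors in $\R^d$. The word \emph{eventually} means almost surely for all sufficiently large $n$, with the mixture held fixed. For $R>0$, the \emph{core} of component $m$ is
\[
V_m=\big\{\y:\ \norm{\y-\bmu_m}\le R\sigma_{\max},\ \ (\y-\bmu_m)^T(\bmu_k-\bmu_m)\le\Delta_{mk}^2/8\ \text{ for all }k\ne m\big\}.
\]
We say that \eqref{eq:son} \emph{recovers the cores} if, for each $m$, all samples lying in $V_m$ belong to one cluster, and these $K$ clusters are distinct.

\begin{theorem}
\label{thm:upper}
Let $\sigma_1=\cdots=\sigma_K=\sigma$ and $\epsilon\in(0,1)$. Put
\[
L=\log(400\,d^{1/4}/w_{\min}),\qquad \ell=25+\log(1/\epsilon),\qquad R^2=d+2\sqrt{d\ell}+2\ell,
\]
and suppose that
\begin{equation}
\Delta^2/\sigma^2\ge2\sqrt{dL}+2\sqrt{d\ell}+160(L+\ell).
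\label{eq:sep}
\end{equation}
With $\rho=\min\{1/10,\,2\sqrt{L/d}\}$, take
\[
\gamma=\frac{\rho}{2(1-\rho)\sigma^2},\qquad\lambda=\frac{40R\sigma\,e^{\rho R^2/2}}{w_{\min}(1-\rho)^{d/2}}.
\]
Then eventually \eqref{eq:son} recovers the cores and $\epsilon$-recovers the mixture.
\end{theorem}

\begin{theorem}
\label{thm:noK}
Let the variances be arbitrary, let $\theta>0$, and put $R=\theta+7\sqrt d+\sqrt{\log(w_{\max}/w_{\min})}$. Suppose that $\Delta\ge30R\sigma_{\max}$. Take $\gamma=1/(20\sigma_{\max}^2)$ and $\lambda=40R\sigma_{\max}e^{R^2}/w_{\min}$. Then each $V_m$ contains $B(\bmu_m,\theta\sigma_m)$, and eventually \eqref{eq:son} recovers the cores.
\end{theorem}

For the proofs, rescale so that $\sigma_{\max}=1$, and let $\rho_m=2\gamma\sigma_m^2/(1+2\gamma\sigma_m^2)$. The average weight that component $m$ sends to a point $\y$ is
\[
h_m(\y)=w_m\E\,\phi(\norm{\y-\bmu_m-\sigma_m\bxi})=w_m(1-\rho_m)^{d/2}e^{-\gamma(1-\rho_m)\norm{\y-\bmu_m}^2}.
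\]
Reweighting component $m$ by $\phi(\norm{\y-\cdot})$ and normalizing gives the law
\[
P_m(\y,\cdot)=N\big(\bmu_m+\rho_m(\y-\bmu_m),\,(1-\rho_m)\sigma_m^2I\big).
\]
This is an Ornstein--Uhlenbeck transition kernel. It is reversible for the Gaussian probability measure $\pi_m$ proportional to $h_m\,dN(\bmu_m,\sigma_m^2I)$, and its second eigenvalue is $\rho_m$.

\begin{lemma}
\label{lem:cores}
Suppose that $R\ge7$ and that, for every $m$, we have $\rho_m\le1/10$ and
\begin{enumerate}
\item[(i)] $\Pr(\norm{\bxi}>R)+\sum_{k\ne m}e^{-\Delta_{mk}^2/160}\le1/200$;
\item[(ii)] $\sum_{k\ne m}h_k\le h_m/100$ on $V_m$;
\item[(iii)] $\lambda h_m\ge40R$ on $V_m$;
\item[(iv)] $\lambda\sum_{k\ne m}\E\,h_k(\bmu_m+\sigma_m\bxi)\le\min\{\Delta,R\}/10$.
\end{enumerate}
Then eventually \eqref{eq:son} recovers the cores.
\end{lemma}

\begin{proof}
Fix $m$ and translate so that $\bmu_m=\bz$. We apply Theorem~\ref{thm:conditions}(a) with $J=\{i\in G_m:\a_i\in V_m\}$ and $h_i=h_m(\a_i)$. A sample of component $m$ misses $V_m$ with probability at most the left side of (i), so eventually $|J|\ge0.99|G_m|$.

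We first show that little weight leaves the core. Let $\y\in V_m$ and $\y'=\rho_m\y+\sigma_m\sqrt{1-\rho_m}\,\bxi$. If $\norm\bxi\le R$ and $\y^T\bxi\le3R$, then
\[
\norm{\y'}^2\le\rho_m^2R^2+6\rho_mR+(1-\rho_m)R^2\le R^2.
\]
The $k$th linear constraint of $V_m$ holds at $\y'$ unless $\bxi^T\bmu_k>0.9\Delta_{mk}^2/8$, which has probability at most $e^{-\Delta_{mk}^2/160}$. Since $\Pr(\y^T\bxi>3R)<0.002$, condition (i) gives $P_m(\y,V_m)\ge0.993$. The set $V_m$ is compact and $h_m$ is continuous and positive. By (ii) and the uniform law of large numbers, eventually every sample $\a_j\in V_m$, from whichever component, satisfies
\begin{equation}
\phi(\{j\},J)/n\ge0.99\,h_m(\a_j),\qquad\phi(\{j\},J^c)/n\le0.02\,h_m(\a_j).
\label{eq:degrees}
\end{equation}

Next we verify \eqref{eq:expand}. Partition $V_m$ into finitely many cells of positive volume, so small that $h_m$ varies by a factor of at most $1.001$ on each cell and $\phi(\norm{\y-\y'})$ does so on each pair of cells. Eventually the number of points of $J$ in each cell is within a factor $1.001$ of its expectation. Given $S\subseteq J$ with $0<h(S)\le h(J)/2$, let $f$ equal, on each cell, the fraction of that cell's points of $J$ that lie in $S$. Let $f=0$ off $V_m$. Then $\int f\,d\pi_m\le0.51$, and
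\[
\int f\,P_mf\,d\pi_m\le\Big(\int f\,d\pi_m\Big)^2+\rho_m\int f^2\,d\pi_m\le0.61\int f\,d\pi_m.
\]
The ratio $\phi(S,S)/(nh(S))$ is at most $1.01\int fP_mf\,d\pi_m/\int f\,d\pi_m$, so it is at most $0.7$. With \eqref{eq:degrees}, this gives $\phi(S,J\setminus S)/n\ge0.29\,h(S)$.

Finally we locate $\bar\x$. Use Lemma~\ref{lem:location} with $S=G_m$ and $\Psi(\x)=|\be^T\x|$, where $\be$ is a unit vector along $\bar\x$. By (iv) and the convergence of the empirical second moment matrix,
\[
|J|\norm{\bar\x}\le|G_m|\big(1+\min\{\Delta,R\}/10+o(1)\big).
\]
Condition (i) forces $\Delta\ge7$, so eventually $\norm{\bar\x-\bmu_m}\le\min\{\Delta,R\}/3$. Every $\a_j\in V_m$ then has $\norm{\a_j-\bar\x}/\lambda\le2R/\lambda\le h_m(\a_j)/20$, by (iii). Together with \eqref{eq:degrees} this proves \eqref{eq:outside} and \eqref{eq:absorb}. All samples in $V_m$ therefore have $\x_j=\bar\x$. These values are distinct for different $m$, since each is within $\Delta/3$ of its own mean.
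\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Here $\rho_m=\rho$ and $h_m(\y)=w_m(1-\rho)^{d/2}e^{-\rho\norm{\y-\bmu_m}^2/2}$. The chi-squared tail bound of Laurent and Massart \cite{laurent} states that $\Pr(\norm\bxi^2>d+2\sqrt{d\ell}+2\ell)\le e^{-\ell}$. By \eqref{eq:sep} and $K\le e^L$, the left side of (i) is at most $2e^{-\ell}<\min\{\epsilon,1/200\}$. Thus (i) holds, and recovery of the cores eventually implies $\epsilon$-recovery.

On $V_m$ we have $h_k/h_m\le(w_k/w_m)e^{-3\rho\Delta^2/8}$. Since $\rho\Delta^2\ge4L$, condition (ii) follows. Condition (iii) holds by the choice of $\lambda$.

For (iv), observe that $\rho\sqrt d\le2\sqrt L$ and $\rho d/2+2L/\rho\le2\sqrt{dL}+20L$. Hence \eqref{eq:sep} implies
\[
\Delta^2\ge(1+\rho)\big(R^2-d+\rho d/2+2L/\rho\big).
\]
By a Gaussian integral and the inequality $\log(1+\rho)\ge\rho-\rho^2/2$, the left side of (iv) is at most
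\begin{align*}
\frac{40R}{w_{\min}}\,\frac{e^{\rho R^2/2}}{(1+\rho)^{d/2}}\,e^{-\rho\Delta^2/(2+2\rho)}
&\le\frac{40R}{w_{\min}}\exp\Big(\frac{\rho(R^2-d)}2+\frac{\rho^2d}4-\frac{\rho\Delta^2}{2+2\rho}\Big)\\
&\le\frac{40Re^{-L}}{w_{\min}}=\frac{R}{10\,d^{1/4}}.
\end{align*}
Since \eqref{eq:sep} also gives $R^2/\sqrt d\le\Delta^2$, condition (iv) holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noK}]
Now $\rho_m\le1/11$ and $V_m=B(\bmu_m,R)$. By comparing volumes, at most $(2j+3)^d$ means lie within $(j+1)\Delta$ of $\bmu_m$. As $d\le R^2/49$ and $\Delta\ge30R$,
\[
\sum_{k\ne m}e^{-\Delta_{mk}^2/160}\le\sum_{j\ge1}(2j+3)^de^{-j^2\Delta^2/160}\le e^{-5R^2}.
\]
This and $R\ge7\sqrt d$ give (i). On $V_m$ we have $h_m\ge w_{\min}e^{-R^2}$, which gives (iii), and $h_k\le w_{\max}e^{-(\Delta_{mk}-R)^2/22}$. Also $\E\,h_k(\bmu_m+\sigma_m\bxi)\le w_{\max}e^{-\Delta_{mk}^2/24}$. Both upper bounds are at most $w_{\max}e^{-\Delta_{mk}^2/160}$, and $w_{\max}/w_{\min}\le e^{R^2}$. Conditions (ii) and (iv) follow.
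\end{proof}

To compare with the unweighted method, take $w_m=1/K$, equal variances and a fixed $\epsilon$. The separation required in \cite{jvz} has order $\sigma K\sqrt d$. Theorems~\ref{thm:upper} and~\ref{thm:noK} together require only order $\sigma\min\{(d\log(dK))^{1/4},\sqrt d\}$.

\section{Optimality of Gaussian weights}
\label{sec:lower}

We now prove the converse, allowing the weight function to depend on $n$ and on the data. Fix any sequence $\delta_n\in(0,1]$ with $n\delta_n^d/\log n\to\infty$. Call $\phi:[0,\infty)\to[0,\infty)$ \emph{admissible} if it is nonincreasing and $\phi(0)\le2\phi(\delta_n)$. For a suitable $\delta_n$ and large $n$, this includes every fixed nonincreasing $\phi$ that is continuous at 0. It also includes weights localized at any scale much larger than the connectivity radius $(\log n/n)^{1/d}$, such as the scale $n^{-3/(4d)}$ proposed in \cite{dmlocal}.

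\begin{theorem}
\label{thm:lower}
There is an absolute constant $C_1$, and there are $\epsilon_0>0$ and $d_0$ depending only on $w_{\min}$, for which the following holds. Let $d\ge d_0$ and $e^{-\log^2d}\le\epsilon\le\epsilon_0$. Suppose that $\sigma_1=\cdots=\sigma_K=\sigma$, that all $\Delta_{mk}\le\sigma d^{1/4}\log d$, and that
\[
\Delta^2/\sigma^2\le\sqrt{d\log d}+2\sqrt{d\log(1/\epsilon)}-C_1\sqrt d.
\]
Then eventually there is no admissible $\phi$ and no $\lambda\ge0$ for which \eqref{eq:son} $\epsilon$-recovers the mixture.
\end{theorem}

\noindent{\bf Note}: For two components, or for means at the vertices of a regular simplex, the bound on all $\Delta_{mk}$ follows from the displayed bound. For these mixtures Theorems~\ref{thm:upper} and~\ref{thm:lower} establish \eqref{eq:threshold} in both directions.

\medskip
We write the weights as a nonnegative combination of indicators of $\{\norm{\a_i-\a_j}^2\le t\}$ and treat each range $t$ separately. Two lemmas, one for long ranges and one for short, show that whatever weight holds the outer samples in place must also show up in one of the three quantities bounded in Theorem~\ref{thm:conditions}(b).

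Normalize so that $\sigma=1$, $\bmu_1=\bz$ and $\norm{\bmu_2}=\Delta$. Below, $d$ is large and $c,C$ denote positive absolute constants that may change from line to line. Put
\[
r=\sqrt d+\sqrt{\log(1/\epsilon)}-2,\qquad\eta=r^2-d,\qquad\alpha=(\sqrt{\log d}-C_1+4)/\sqrt d.
\]
With $C_1\ge4$ and $\epsilon_0\le e^{-4}$, the hypotheses give
\begin{equation}
\Delta^2\le\alpha d+\eta,\qquad0\le\alpha\le\sqrt{(\log d)/d},\qquad0\le\eta\le3\sqrt d\log d.
\label{eq:params}
\end{equation}
The lemmas use only \eqref{eq:params}, so their constants do not depend on $C_1$.

Let $p$ denote both the standard Gaussian measure and its density. The density $\psi$ of $\norm\bxi$ satisfies $\psi(\sqrt d)\ge c$ and $\psi(\sqrt d+u)=\psi(\sqrt d)(1+u/\sqrt d)^{d-1}e^{-u\sqrt d-u^2/2}$. Consequently
\begin{equation}
\psi(\sqrt d+u)\ge ce^{-u^2},\qquad\psi(\sqrt d-u)\ge ce^{-2u^2}\qquad(0\le u\le\sqrt d/2).
\label{eq:chi}
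\end{equation}
Define $q_t(u)=\Pr(\norm{\y-\bxi}^2\le t)$ for $\norm\y=u$, and abbreviate $q(t)=q_t(r)$. Convolutions of log-concave functions are log-concave \cite{prekopa}, so $q_t(u)$ is log-concave and nonincreasing in $u\ge0$. Let $\Omega=B(\bz,5\sqrt d)$. For measurable $A,A'\subseteq\Omega$, write $\bar A=\Omega\setminus A$ and
\[
M_t^{mk}(A,A')=\Pr\big(\bxi\in A,\ \bxi'\in A',\ \norm{\bmu_m+\bxi-\bmu_k-\bxi'}^2\le t\big).
\]
Finally, define the decreasing function
\[
\tau(\rho)=d(1-\rho)(2-\rho)+(1-\rho)\eta-30\sqrt d\qquad(0\le\rho\le1/10).
\]

\begin{lemma}[Long ranges]
\label{lem:long}
There are absolute constants $\rho_0\in(0,1/10]$, $\epsilon_1>0$ and $C_0$ with the following property. If $t\ge\tau(\rho_0)$ and $p(\bar A_1),p(\bar A_2)\le\epsilon_1$, then
\[
M_t^{11}(A_1,\bar A_1)+M_t^{22}(A_2,\bar A_2)+\Gamma\,M_t^{12}(A_1,A_2)\ge c\,q(t),
\]
where $\Gamma=\exp(\alpha^2d/4+C_0\sqrt{\log d})$.
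\end{lemma}

\begin{proof}
Let $\rho$ be the smallest number in $[0,\rho_0]$ with $\tau(\rho)\le t$, and put
\[
H=\frac d2\big(\rho^2-\rho-\log(1-\rho)\big)\ge\frac34\rho^2d.
\]
If $\rho>0$, then $t=\tau(\rho)$, and the Chernoff bound with parameter $\gamma=\rho/(2-2\rho)$ gives
\begin{equation}
q(t)\le e^{\gamma t}(1-\rho)^{d/2}e^{-\rho r^2/2}=e^{-H-30\gamma\sqrt d}\le e^{-H-15\rho\sqrt d}.
\label{eq:chernoff}
\end{equation}
The resulting bound is trivially true if $\rho=0$.

For lower bounds we use the usual change of measure. If an event has probability at least $c$ under some law on $\R^{2d}$, and the log-likelihood ratio of that law to $p\times p$ is at most $b$ on the event, then the event has $p\times p$ measure at least $ce^{-b}$. Let
\[
\zeta=120/\sqrt d,\qquad X=\sqrt{1-\zeta}\,\bxi,\qquad Y=\rho X+\sqrt{1-\rho}\,\bxi'.
\]
Then $Y\sim N(\bz,sI)$ with $s=1-\rho+\rho^2(1-\zeta)\le1$.

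\underline{Case 1: $\Pr(Y\in\bar A_m)\ge0.1$ for some $m\in\{1,2\}$}\\
The log-likelihood ratio of $(X,Y)$ is $\Lambda_1+\Lambda_2$, where $\Lambda_1$ is that of $X$ and
\[
\Lambda_2=\tfrac12\rho^2\norm X^2+\rho\sqrt{1-\rho}\,X^T\bxi'-\tfrac12\rho\norm{\bxi'}^2-\tfrac d2\log(1-\rho).
\]
We have $\E\,e^{\Lambda_1(X)}=\int e^{2\Lambda_1}dp=(1-\zeta^2)^{-d/2}\le C$. By Markov's inequality, $\Lambda_1\le C$ with probability at least $0.99$. By Cauchy--Schwarz, $\Pr(X\in\bar A_m)\le C\sqrt{\epsilon_1}$. As $X\in\Omega$ with probability tending to 1 in $d$, we get $\Pr(X\in A_m)\ge0.99$ for small $\epsilon_1$.

The variable $\Lambda_2$ has mean at most $H$ and variance at most $2\rho^2d$. The variable $\norm{X-Y}^2$ has variance at most $8d$ and mean
\[
d(1-\rho)(2-\rho)-120(1-\rho)^2\sqrt d\le\tau(\rho)-30\sqrt d.
\]
By Chebyshev's inequality, each of the events $\Lambda_2\le H+15\rho\sqrt d$ and $\norm{X-Y}^2\le t$ has probability at least $0.99$. All four events occur together with $Y\in\bar A_m$ with probability at least $0.06$. Hence $M_t^{mm}(A_m,\bar A_m)\ge ce^{-H-15\rho\sqrt d}\ge c\,q(t)$.

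\underline{Case 2: $\Pr(Y\in\bar A_m)<0.1$ for $m=1,2$}\\
Let $Y_1,Y_2$ be jointly Gaussian, each with law $N(\bz,sI)$, and with cross-covariance $\kappa I$, where
\[
2d(s-\kappa)=d(1-\rho)(2-\rho)-\alpha d-\rho\eta-60\sqrt d.
\]
Since $\rho\eta/d\le\rho^2+d^{-1/2}$, we have $0\le\kappa=(\rho+\alpha)/2+O(\rho^2+d^{-1/2})$. By \eqref{eq:params}, the variable $\norm{Y_1-Y_2-\bmu_2}^2$ has mean at most $\tau(\rho)-30\sqrt d$ and variance at most $9d$. It is therefore at most $t$ with probability at least $0.99$.

The covariance of $(Y_1,Y_2)$ has eigenvalues $1+e_\pm=s\pm\kappa$, each of multiplicity $d$, where $|e_\pm|\le1/2$ and
\[
e_+=\frac{\alpha-\rho}2+O(\rho^2+d^{-1/2}),\qquad e_-=-\frac{\alpha+3\rho}2+O(\rho^2+d^{-1/2}).
\]
Its log-likelihood ratio $\Lambda$ has mean $\frac d2\sum_\pm(e_\pm-\log(1+e_\pm))$ and variance $\frac d2(e_+^2+e_-^2)$. So with probability at least $0.99$,
\begin{align*}
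\Lambda-H&\le\frac d{16}\big((\alpha-\rho)^2+(\alpha+3\rho)^2\big)-\frac34\rho^2d+C\big(d(\rho+\alpha)^3+\sqrt d(\rho+\alpha)+1\big)\\
&=\frac{\alpha^2d}4-\frac{(\rho-\alpha)^2d}8+C\big(d(\rho+\alpha)^3+\sqrt d(\rho+\alpha)+1\big).
\end{align*}
Put $u=|\rho-\alpha|\le\rho_0$. By \eqref{eq:params} the last term is at most $C(\rho_0du^2+\sqrt d\,u+\sqrt{\log d})$. For a small absolute $\rho_0$, this is at most $du^2/8+C_0\sqrt{\log d}$. Thus $\Lambda\le H+\log\Gamma$ with probability at least $0.99$.

Both events occur together with $Y_1\in A_1$ and $Y_2\in A_2$ with probability at least $0.7$. By \eqref{eq:chernoff}, $M_t^{12}(A_1,A_2)\ge0.7e^{-H}/\Gamma\ge0.7q(t)/\Gamma$.
\end{proof}

For short ranges we argue in the spirit of the conductance bounds of Lov\'asz and Simonovits \cite{lovasz}. We need one consequence of the Bakry--Ledoux isoperimetric inequality \cite{bakry}. If a probability measure $\pi$ has a log-concave density with respect to $p$, then every locally Lipschitz $F$ satisfies
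\begin{equation}
\int\Big|F-\int F\,d\pi\Big|\,d\pi\le C\int\norm{\nabla F}\,d\pi.
\label{eq:poincare}
\end{equation}

\begin{lemma}[Short ranges]
\label{lem:short}
After decreasing the absolute constant $\epsilon_1$, the following holds. If $0<t\le\tau(\rho_0)$ and $p(\bar A_1),p(A_2)\le\epsilon_1$, then
\[
M:=M_t^{11}(A_1,\bar A_1)+M_t^{22}(A_2,\bar A_2)+M_t^{12}(A_1,\bar A_2)+M_t^{12}(\bar A_1,A_2)\ge d\sqrt t\,q(t).
\]
\end{lemma}

\begin{proof}
We first show that $q_t$ grows quickly toward the origin. For $\norm\y=\sqrt d$,
\[
q_t(\sqrt d)/q_t(0)=e^{-d/2}\,\E\big[e^{\y^T\bxi}\ \big|\ \norm\bxi^2\le t\big].
\]
This is nondecreasing in $t$, because spherical averages of $e^{\y^T\bxi}$ increase with the radius. At $t=\tau(\rho_0)\in[1.5d,(2-2\rho_0)d]$ it is at most $e^{-cd}$, by the Chernoff bound. Log-concavity of $q_t$ on $[0,\sqrt d]$ now gives
\begin{equation}
q_t(\sqrt d-u)\ge e^{cu\sqrt d}q_t(\sqrt d)\ge e^{cu\sqrt d}q(t)\qquad(0\le u\le\sqrt d).
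\label{eq:steep}
\end{equation}

Let $k(\y)=(1-\norm\y/\sqrt t)_+$ and $g(\x)=\E\,k(\x-\bxi)$. Both functions are log-concave. Let $\Omega'=B(\bz,3\sqrt d)$. If $\x\in\Omega'$ and $\norm\y^2\le t$, then $k((1-1/d)\y)\ge1/d$ and $p(\x+(1-1/d)\y)\ge e^{-5}p(\x+\y)$. Integrating in $\y$ shows that
\begin{equation}
g(\x)\ge c\,q_t(\norm\x)/d\qquad(\x\in\Omega').
\label{eq:smooth}
\end{equation}

For $m=1,2$, let $f_m$ be the indicator of $A_m$, and define on $\Omega'$
\[
F_m(\x)=\frac{\E[k(\x-\bxi)f_m(\bxi)]}{g(\x)},\qquad
b_m(\x)=\E\big[|f_m(\x)-f_m(\bxi)|\,\mathbf 1\{\norm{\x-\bxi}^2\le t\}\big].
\]
Every point within $\sqrt t$ of $\Omega'$ lies in $\Omega$, so $\int_{\Omega'}b_m\,dp\le2M$. Clearly $|F_m-f_m|\le b_m/g$. Also $g\nabla F_m=\E[\nabla k(\x-\bxi)(f_m(\bxi)-F_m(\x))]$, so \eqref{eq:smooth} gives
\[
g\norm{\nabla F_m}\le t^{-1/2}\big(b_m+q_t(\norm\x)\,b_m/g\big)\le Cd\,t^{-1/2}b_m.
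\]
Apply \eqref{eq:poincare} with $\pi$ proportional to $g\,dp$ on $\Omega'$. Since $t\le2d$, we obtain numbers $s_1,s_2$ such that
\begin{equation}
\int_{\Omega'}|f_m-s_m|\,g\,dp\le Cd\,t^{-1/2}M\qquad(m=1,2).
\label{eq:nearconst}
\end{equation}

The ball $B(\bz,\sqrt d-1)$ has measure at least $c$ by \eqref{eq:chi}. Outside a subset of measure $2\epsilon_1$, it has $f_1=1$ and $f_2=0$. Restricting \eqref{eq:nearconst} to this ball and using \eqref{eq:steep} and \eqref{eq:smooth}, we find
\begin{equation}
(|1-s_1|+|s_2|)\,e^{c\sqrt d}q(t)\le Cd^2t^{-1/2}M.
\label{eq:ends}
\end{equation}

It remains to compare $s_1$ with $s_2$. Integrate the inequality
\[
|s_1-s_2|\le|s_1-f_1(\x)|+|f_1(\x)-f_2(\y-\bmu_2)|+|f_2(\y-\bmu_2)-s_2|
\]
against $k(\x-\y)p(\x)p(\y)$ over $\norm\x\le\sqrt d$. On the support we have $\norm\y\le2.5\sqrt d$ and $\y-\bmu_2\in\Omega'$. Translating $\x$ or $\y$ by $-\bmu_2$ there changes $p$ by a factor of at most $e^{3\Delta\sqrt d}$. The first term on the right is bounded by \eqref{eq:nearconst}. The second is bounded by $M$ after translating $\y$, and the third by \eqref{eq:nearconst} after translating both variables. Hence
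\[
|s_1-s_2|\int_{\norm\x\le\sqrt d}g\,dp\le Ce^{6\Delta\sqrt d}\,d\,t^{-1/2}M.
\]
Restrict the integral to the ball of radius $\sqrt d-d^{0.4}$. By \eqref{eq:chi}, \eqref{eq:steep} and \eqref{eq:smooth}, it is at least $\exp(cd^{0.9}-Cd^{0.8})q(t)$. Since $\Delta\sqrt d\le d^{0.8}$, the bound \eqref{eq:ends} also holds with $|s_1-s_2|$ in place of $|1-s_1|+|s_2|$. These two quantities sum to at least 1. So $M\ge cd^{-2}e^{c\sqrt d}\sqrt t\,q(t)$, which suffices for large $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $C_1=2C_0+6$, so that $\Gamma\le Cd^{1/4}e^{-\sqrt{\log d}}$. Put
\[
D=d^{1/4}\log d,\qquad Q(t)=\min\{1,d\sqrt t\}\,q(t).
\]
For disjoint index sets $S,S'$, let $N_t(S,S')$ count the pairs in $S\times S'$ with $\norm{\a_i-\a_j}^2\le t$. The first two steps establish properties of the sample that do not involve $\phi$ or $\lambda$.

\underline{Step 1: Cuts in the sample}\\
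We claim that eventually, for all $t\ge\delta_n^2$ and all disjoint $S_1,S_2$ with $|S_m\cap G_m|\ge(1-\epsilon)|G_m|$,
\begin{equation}
N_t(S_1,S_1^c)+N_t(S_2,S_2^c)+\Gamma N_t(S_1,S_2)\ge c\,w_{\min}^2n^2Q(t).
\label{eq:cuts}
\end{equation}
Choose $\theta_n\to0$ with $n(\theta_n\delta_n)^d/\log n\to\infty$, and tile $\R^d$ by cubes of diameter $\theta_n\delta_n$. Let $m\in\{1,2\}$. By the Chernoff bound and the Borel--Cantelli lemma, almost surely every cube $W$ meeting $\Omega$ contains $(1+o(1))nw_mp(W)$ of the points $\a_i-\bmu_m$, $i\in G_m$, uniformly in $W$. Divide $W$ into pieces of equal Gaussian measure, one for each of these points. Each piece has measure $(1+o(1))/(nw_m)$.

For an index set $S$, let $S^{(m)}$ be the part of $\Omega$ covered by the pieces belonging to $S\cap G_m$. Put $t'=(1-2\theta_n)^2t$. A piece lies within $\theta_n\sqrt t$ of its point. Hence for disjoint $S,S'$ and $m,k\in\{1,2\}$,
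\[
N_t(S\cap G_m,S'\cap G_k)\ge\tfrac12w_{\min}^2n^2M_{t'}^{mk}\big(S^{(m)},S'^{(k)}\big).
\]
Assume $\epsilon_0\le\epsilon_1/2$. If $t'\ge\tau(\rho_0)$, apply Lemma~\ref{lem:long} with $A_m=S_m^{(m)}$. Otherwise apply Lemma~\ref{lem:short} with $A_m=S_1^{(m)}$. This proves \eqref{eq:cuts} with $Q(t')$ in place of $Q(t)$. For fixed $d$, the function $Q$ is positive and continuous, is asymptotic to a multiple of $t^{(d+1)/2}$ at 0, and tends to 1 at infinity. So $Q(t')\ge Q(t)/2$ for all $t$ once $n$ is large, and the claim follows.

\underline{Step 2: A test function on the outer samples}\\
Define
\[
\chi(\a)=\min\Big\{1,\ d\,\big(\min_k\norm{\a-\bmu_k}-r\big)_+\Big\},\qquad
\bv_i=\frac{\chi(\a_i)\,\a_i}{\max\{\norm{\a_i},\sqrt d\}}.
\]
Then $\norm{\bv_i}\le1$ and $\norm{\bv_i-\bv_j}\le2d\norm{\a_i-\a_j}$. Moreover $\a_i^T\bv_i\ge\chi(\a_i)\sqrt d$, because $\bmu_1=\bz$. Let $p_r=\Pr(\norm\bxi>r)$. By \eqref{eq:chi},
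\[
p_r\ge c\exp\big(-(\sqrt{\log(1/\epsilon)}-1)^2\big)\ge100\epsilon
\]
if $\epsilon_0$ is small.

A sample $\a=\bmu_m+\bxi$ has $\chi(\a)>0$ with probability at most $p_r$. For $k\ne m$ we have $\norm{\a-\bmu_k}^2\ge\norm\bxi^2-(\be_k^T\bxi)^2$, where $\be_k$ is a unit vector along $\bmu_k-\bmu_m$. Thus $\chi(\a)=1$ whenever $\norm\bxi\ge r+d^{-1/4}$ and all $(\be_k^T\bxi)^2\le d^{1/4}$. The logarithmic derivative of $\psi$ on $[r,r+1]$ is $O(\log d)$, so the first of these conditions has probability at least $0.9p_r$. The second fails with probability at most $2Ke^{-d^{1/4}/2}\le0.1p_r$. Therefore, eventually,
\begin{equation}
|\{i:\bv_i\ne\bz\}|\le2p_rn,\qquad\sum_i\a_i^T\bv_i\ge\tfrac12p_rn\sqrt d.
\label{eq:outer}
\end{equation}

Given $\a_i$ with $\bv_i\ne\bz$, each other sample is within $\sqrt t$ of it with probability at most $q(t)$. Note that $nq(\delta_n^2)/\log n\to\infty$. Apply the Chernoff bound for each $i$ and at the $O(\log n)$ values $t\ge\delta_n^2$ where $q(t)/q(\delta_n^2)$ is a power of 2. Eventually every such $i$ has at most $Cnq(t)$ other samples within $\sqrt t$, for all $t\ge\delta_n^2$. For these $t$,
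\begin{equation}
\sum_{i<j:\ \norm{\a_i-\a_j}^2\le t}\norm{\bv_i-\bv_j}\le Cp_rn^2Q(t).
\label{eq:energy}
\end{equation}
Finally, with $\beta$ as in Theorem~\ref{thm:conditions}(b), the law of large numbers gives eventually
\begin{equation}
\beta\le2Dn,\qquad\sum_i(\norm{\a_i}-3\sqrt d)_+\le\epsilon n.
\label{eq:moments}
\end{equation}

\underline{Step 3: The contradiction}\\
Suppose that \eqref{eq:cuts}--\eqref{eq:moments} hold and that some admissible $\phi$ and some $\lambda$ give $\epsilon$-recovery. Let $U_m$ be the part of $G_m$ in the $m$th cluster, and let $\bc_m$ be the value of $\x_i$ there. Let $U_0$ consist of the remaining indices, so that $|U_0|\le\epsilon n$.

Use Lemma~\ref{lem:location} with $S=\{1,\ldots,n\}$, first for $\Psi(\x)=|\be^T\x|$ and then for $\Psi(\x)=(\norm\x-3\sqrt d)_+$. Together with \eqref{eq:moments} and $|U_m|\ge w_{\min}n/2$, this gives
\[
\norm{\bc_m}\le4D/w_{\min},\qquad\sum_{i\in U_0}\norm{\x_i}\le4\epsilon n\sqrt d,\qquad\sum_{i\in U_0}\norm{\a_i}\le4\epsilon n\sqrt d.
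\]
Now insert the vectors of Step 2 into \eqref{eq:test}. For $d\ge d_0$, \eqref{eq:outer} yields
\begin{equation}
\frac\lambda n\sum_{i<j}\phi_{ij}\norm{\bv_i-\bv_j}\ge\frac12p_rn\sqrt d-\frac{8Dp_rn}{w_{\min}}-4\epsilon n\sqrt d\ge\frac14p_rn\sqrt d.
\label{eq:hold}
\end{equation}

Let $\tilde\phi_{ij}=\phi(\max\{\norm{\a_i-\a_j},\delta_n\})$ for $i\ne j$. Admissibility gives $\phi_{ij}/2\le\tilde\phi_{ij}\le\phi_{ij}$. Since $\phi$ is nonincreasing, there are finitely many $t\ge\delta_n^2$ and coefficients $\nu_t\ge0$ with
\[
\tilde\phi_{ij}=\sum_t\nu_t\,\mathbf 1\{\norm{\a_i-\a_j}^2\le t\}.
\]
From \eqref{eq:energy} and \eqref{eq:hold} we get $\lambda\sum_t\nu_tQ(t)\ge c\sqrt d$. Take the sets $S_1,S_2$ of Theorem~\ref{thm:conditions}(b). Multiply \eqref{eq:cuts} by $\lambda\nu_t/n^2$ and sum over $t$:
\begin{align*}
c\,w_{\min}^2\sqrt d&\le\frac\lambda{n^2}\big(\phi(S_1,S_1^c)+\phi(S_2,S_2^c)+\Gamma\phi(S_1,S_2)\big)\\
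&\le C\big(KD+\epsilon\sqrt d+\Gamma D\big)\\
&\le C\sqrt d\,\Big(\frac{\log d}{w_{\min}d^{1/4}}+\epsilon+e^{-\sqrt{\log d}}\log d\Big).
\end{align*}
This is false when $\epsilon_0$ is small enough and $d_0$ is large enough in terms of $w_{\min}$.
\end{proof}

\section{Discussion}

Distance-dependent weights lower the separation needed by sum-of-norms clustering from order $\sigma\sqrt d$ to $\sigma(d\log d)^{1/4}$, and no further. The Gaussian weights already in common use attain this limit, with $\gamma\sim\sqrt{(\log d)/d}\,/(2\sigma^2)$ and no need to localize as $n$ grows. The theorems also identify the best error rate. For two components with $\Delta^2=b\sigma^2\sqrt{d\log d}$ and fixed $b>1$, the smallest achievable $\epsilon$ is $d^{-(b-1)^2/4+o(1)}$. This is far above the error of the Bayes classifier, which is $\exp(-(1+o(1))\Delta^2/(8\sigma^2))$.

Several questions remain. Theorem~\ref{thm:lower} treats a fixed number of components with means that are not too far apart, and the constants $d_0$ and $1/\epsilon_0$ from its proof are very large. We do not know whether the term $2\sqrt{dL}$ of Theorem~\ref{thm:upper} is sharp when $K$ grows with $d$, and we have not quantified how large $n$ must be. Lastly, the converse concerns a single function of distance applied to the original data. It does not cover weights adapted to the local density, such as nearest-neighbor weights \cite{chilange}, or a preliminary spectral projection \cite{vempala}. Some change of this kind is needed to go below \eqref{eq:threshold}.

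\end{document}
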